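# Optimal Regret for Bandit Linear Control via Correlated Noise on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how the minimax regret grows with the horizon when a known linear system is controlled under bandit feedback, with adversarial disturbances and convex costs. For smooth costs it is $\widetilde\Theta(T^{3/5})$. This improves the known $\widetilde O(T^{2/3})$ upper bound and rules out $\sqrt T$ regret, even for a scalar system with quadratic costs. For costs that are smooth of order $p\in[1,2]$, the exponent is $(p+1)/(2p+1)$. The lower bound hides the best controller behind a Gaussian matrix mechanism applied to the adaptively chosen stream of controls. The upper bound reduces control to memoryless bandit convex optimization, using exploration that is correlated across time.

## 1 Introduction and background

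In online control, a learner steers a dynamical system while paying costs that it does not know in advance [2]. Under *bandit feedback* it sees only the cost it actually paid, so it must experiment in order to learn. The system remembers each experiment, which then affects later costs and later observations.

We study the standard model. The state evolves as
$$x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t,\qquad x_1=0,$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and the matrices are known. An oblivious adversary fixes disturbances with $\|w_t\|\le1$ and convex costs $c_1,\dots,c_T$. In round $t$ the learner sees $x_t$, chooses $u_t$, and observes the number $c_t(x_t,u_t)$.

Fix $\kappa\ge\max\{1,\|\mathbf B\|\}$ and $\gamma\in(0,1/2]$. The comparators are the stable linear controllers
$$\mathcal K=\{\mathbf K:\ \|\mathbf K\|\le\kappa,\ \ \|(\mathbf A-\mathbf{BK})^i\|\le\kappa(1-\gamma)^i\text{ for all }i\ge0\},$$
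and we assume this set is nonempty. Let $(x_t^{\mathbf K},u_t^{\mathbf K})$ be the trajectory of the policy $u=-\mathbf Kx$ under the same disturbances. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{\mathbf K\in\mathcal K}\sum_{t=1}^Tc_t(x^{\mathbf K}_t,u^{\mathbf K}_t).$$

**Definition 1.1.** For $p\in[1,2]$ and $L\ge1$, a cost $c$ is *$(p,L)$-smooth* if it has subgradients $\nabla c$ such that $|c(0)|\le L$, $\|\nabla c(0)\|\le L$, and
$$0\le c(z')-c(z)-\langle\nabla c(z),z'-z\rangle\le L\|z'-z\|^p\qquad\text{for all }z,z'.\tag{1}$$

The case $p=2$ is ordinary smoothness, and $p=1$ describes Lipschitz costs.

**Prior approaches.** Gradu, Hallman and Hazan [3] and Cassel and Koren [4] obtained regret $\widetilde O(T^{3/4})$ for convex costs. Cassel and Koren also obtained $\widetilde O(T^{2/3})$ for smooth convex costs. When the costs are strongly convex as well as smooth, a series of papers [4–7] reached $\widetilde O(\sqrt T)$, eventually for fully adversarial disturbances. To our knowledge, the exponent for smooth costs without strong convexity was known only to lie between $1/2$ and $2/3$.

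There were reasons to expect $2/3$. Holding each action fixed over a batch [8] turns a $\sqrt T$-regret bandit algorithm [12, 13, 17] into one with regret $T^{2/3}$ for losses with memory. Dekel, Ding, Koren and Peres [9] used a multiscale random walk to prove this exponent optimal for switching costs. Their result was extended to metric movement costs [10], and Gan [11] recently found the exact logarithmic factor for finitely many arms.

Suggala, Sun, Netrapalli and Hazan [6] also state an $\widetilde\Omega(T^{2/3})$ lower bound for smooth quadratic losses with memory. Section 3 shows that no such bound holds for jointly convex losses chosen obliviously, with constants independent of $T$. We have not traced the difference to a particular step or modelling convention of [6].

**Contributions.** We prove that the minimax regret for $(p,L)$-smooth costs is
$$\widetilde\Theta\big(T^{(p+1)/(2p+1)}\big).$$
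For every $p>1$ the exponent lies strictly between $1/2$ and $2/3$. The endpoint $p=1$ is within reach of [8–10] and is included for completeness.

We start from the work of Denisov, McMahan, Rush, Smith and Thakurta [1] on private optimization. They correlate noise across time through a matrix factorization suited to the task. They also show that Gaussian noise which hides every fixed stream in a class still does so when the stream is chosen adaptively. In Section 2 the stream is the sequence of controls, the secret is the best controller, and the class consists of the control sequences the learner can afford.

In Section 3 we correlate the learner's exploration as well, moving along random ramps instead of jumping between actions. The main new step is a decomposition that charges the cost of each ramp to its two endpoints through *convex* functions. This lets any memoryless bandit algorithm be used as a black box. Section 4 applies the reduction to control.

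A heuristic calculation explains the exponent. Suppose that moving costs $|u_t-u_{t-1}|^p$. A unit excursion spread over $n$ rounds then costs about $n^{1-p}$. Against suitably correlated noise, it yields about one sample. Making $T/n$ excursions gives regret $\sqrt{nT}+Tn^{-p}$, which is smallest at $n\approx T^{1/(2p+1)}$.

**Notation and conventions.** Matrices are bold capitals. Unless specified otherwise, norms are Euclidean or operator norms. For a sequence $a$ and a memory length $m$, the *window* at $t$ is $a[t]=(a(t),\dots,a(t-m+1))$. For $\rho\in\mathbb R^m$ and a vector $\theta$, we write $\rho\otimes\theta=(\rho_0\theta,\dots,\rho_{m-1}\theta)$. The all-ones vector is $\mathbf 1$. Appendix A lists the remaining notation, and Appendices C–E contain the proofs.

## 2 Lower bounds from adaptive streams

Fix functions $\mu_+,\mu_-:\mathbb R\to\mathbb R$, applied to sequences coordinatewise, and a factorization $\mathbf I_T=\mathbf{WH}$. A strategy chooses $u_t$ from its random seed and $y_1,\dots,y_{t-1}$. For a hidden sign $\chi$, it then observes
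$$y_t=\mu_\chi(u_t)+\sigma(\mathbf WZ)_t,$$
where $Z$ is a standard Gaussian vector. Let $P_\chi$ be the joint law of the seed and the observations.

The following is the form of [1, Theorem 2.1] that we need. We reprove it by the same LQ argument, since our factors are rectangular.

**Lemma 2.1.** *If the sequence $u$ always lies in a set $\mathcal U\subseteq\mathbb R^T$, then*
$$\mathrm{KL}(P_+\|P_-)\le\frac1{2\sigma^2}\sup_{u\in\mathcal U}\big\|\mathbf H\big(\mu_+(u)-\mu_-(u)\big)\big\|^2.$$

Neither factor has to be triangular. The rows of our $\mathbf H$ compute interval averages, which involve future controls.

We apply the lemma to the scalar system $x_{t+1}=u_t+1$ with costs
$$c_t(x,u)=|u-x+1|^p+\varepsilon\,\psi(3u-\chi)+\xi_t,\qquad\xi=\sigma\mathbf WZ.\tag{2}$$
Here $\psi(y)=\sqrt{1+y^2}-1$. When $p=2$ we may instead take $\psi(y)=y^2/2$. Along a trajectory, the first term of (2) equals $|u_t-u_{t-1}|^p$, where $u_0=-1$.

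**Theorem 2.2.** *Let $p\in[1,2]$ and $T\ge16$. Consider the scalar system with $\mathbf A=0$, $\mathbf B=1$ and $w_t=1$. For every learner there is a fixed sequence of $(p,10)$-smooth costs such that*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T^{(p+1)/(2p+1)}}{1000\ln T}-3.$$
*For $p=2$, the costs can be taken to be convex quadratic polynomials.*

Hiding a small gap behind multiscale noise is the idea of [9]. There, the information gained is charged to switches at a polylogarithmic rate. Such a rate is impossible for squared movement, because a unit ramp of length $n$ has squared movement only $1/n$. In our proof the rate carries a factor $n^{p-1}$, and this factor sets the exponent.

## 3 Correlated exploration for losses with memory

We next consider convex optimization with memory [15], under bandit feedback. Let $\mathcal X\subset\mathbb R^d$ be a convex body that contains $0$ and lies in the unit ball of some norm. Give $m$-tuples the norm $\|z\|=\max_j\|z_j\|$.

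A loss $f:(2\mathcal X)^m\to[0,1]$ is *admissible* if it satisfies (1) on its domain in this norm, with subgradients of dual norm at most $L$. Such a loss is jointly convex and $L$-Lipschitz.

An adversary fixes admissible losses $f_1,\dots,f_T$. The player chooses $\theta_t\in2\mathcal X$ and observes $f_t(\theta[t])$, with $\theta_t=0$ for $t\le0$. Its regret is
$$\sum_tf_t(\theta[t])-\min_{\theta\in\mathcal X}\sum_tf_t(\mathbf1\otimes\theta).$$

We use a *base learner* for memoryless bandit convex optimization. Let $R(N)$ bound its expected regret on every fixed sequence of $N$ convex functions $\mathcal X\to[0,1]$. Lattimore [12] proved that, for every convex body in $\mathbb R^d$, there is such a learner with
$$R(N)\le C_0\,d^{5/2}\sqrt N\ln(2N),\tag{3}$$
where $C_0$ is an absolute constant.

**Theorem 3.1.** *Let $n$ be an integer with $2m\le n\le T$, and let $\lambda=1+\ln n$. The expected regret of Algorithm 1 is at most*
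$$64\,n\lambda\,R(\lceil T/n\rceil)+183\,Lm^2\lambda^2\,Tn^{-p}+m.$$

With (3) and $n=\lceil T^{1/(2p+1)}\rceil$, this is $\widetilde O(T^{(p+1)/(2p+1)})$. The exponent is optimal here too. Indeed, the costs (2), viewed as functions of $(u_t,u_{t-1})\in[-2,2]^2$, become admissible after a fixed affine rescaling.

**Random ramps.** At a cost of $m$ in regret, replace $f_t$ by $0$ for $t<m$. Also set $f_t=0$ for $t>T$. Rounds outside $[1,T]$ are fictitious.

Let $N=\lceil T/n\rceil$ and $I_b=\{(b-1)n+1,\dots,bn\}$. Independently for $b=0,\dots,N+1$, draw a uniformly random pair $\alpha_b<\beta_b$ from $I_b$. For $b=0,\dots,N$, define the trapezoid $a_b:\mathbb Z\to[0,1]$ as follows:

- It rises linearly from $0$ to $1$ on $[\alpha_b,\beta_b]$.
- It equals $1$ on the *plateau* $[\beta_b,\alpha_{b+1}]$.
- It falls linearly to $0$ on $[\alpha_{b+1},\beta_{b+1}]$, and vanishes elsewhere.

These functions sum to one on $[1,T]$. Given *knots* $\Theta_0,\dots,\Theta_N\in\mathcal X$, the nominal trajectory is
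$$y_t=\sum_ba_b(t)\Theta_b.$$

Slow probing is classical in extremum seeking [16], but slowness alone does not suffice here. At speed $1/n$, memory changes each loss by a first-order term of size $1/n$. Bounding these terms in absolute value gives $T/n$, which leads back to $T^{2/3}$. We instead make them part of the losses given to the base learner.

**Convex decoupling.** Define
$$\delta_b(t)=\|a_b[t]-a_b(t)\mathbf1\|_\infty,\qquad
\rho_b(t)=\begin{cases}a_b[t]/a_b(t)&\text{if }\delta_b(t)<a_b(t),\\ \mathbf1&\text{otherwise.}\end{cases}$$
Then $\rho_b(t)\in[0,2]^m$. Define also
$$r_b(t)=a_b[t]-a_b(t)\rho_b(t),\qquad e_b(t)=\|r_b(t)\|_\infty+a_b(t)\|\rho_b(t)-\mathbf1\|_\infty^p.$$

**Lemma 3.2.** *For $m\le t\le T$, all knots in $\mathcal X$, and all $\theta\in\mathcal X$,*
$$f_t(y[t])\le\sum_ba_b(t)f_t(\rho_b(t)\otimes\Theta_b)+L\sum_be_b(t),\tag{4}$$
$$\sum_ba_b(t)f_t(\rho_b(t)\otimes\theta)\le f_t(\mathbf1\otimes\theta)+L\sum_be_b(t).\tag{5}$$

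**Lemma 3.3.** *For every $b$, we have $\sum_t\delta_b(t)\le2m$ and $\mathbb E\sum_te_b(t)\le24m^2\lambda^2n^{1-p}$.*

Each term $a_b(t)f_t(\rho_b(t)\otimes\Theta_b)$ is a convex function of a single knot. In (5), the first-order terms of neighboring knots cancel.

**Observing the decoupled losses.** The player can evaluate the terms belonging to knot $b$ cheaply while it is on that knot's plateau. Since the ramps are random, it is there often enough. Let
$$\bar a_b(t)=\mathbb E\,a_b(t),\qquad\pi_b(t)=\Pr\big([t-m+1,t]\subseteq[\beta_b,\alpha_{b+1}]\big).$$
Let $J_b$ be $I_b\cup I_{b+1}$ with its first $2m-1$ and last $2m-1$ rounds removed.

**Lemma 3.4.** *For $t\in J_b$, we have $0<\pi_b(t)\le\bar a_b(t)\le16\lambda\,\pi_b(t)$. Moreover, $\sum_{t\notin J_b}\bar a_b(t)\le11m^2\lambda/n$.*

For $t\in J_b$, define a distribution $\nu_{b,t}$ on $[0,2]^m$ by
$$\mathbb E_{\rho\sim\nu_{b,t}}\,g(\rho)=\mathbb E\big[a_b(t)\,g(\rho_b(t))\big]\big/\bar a_b(t).\tag{6}$$
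This distribution does not depend on the ramps actually drawn.

> **Algorithm 1: Exploration along random ramps**
>
> 1. Draw the ramps. For $b=0,\dots,N$, independently draw $\tau_b$ uniformly from $I_b\cup I_{b+1}$.
> 2. Call $b$ *probed* if $\tau_b\in J_b$ and $[\tau_b-m+1,\tau_b]$ lies in its plateau. In that case draw $\hat\rho_b\sim\nu_{b,\tau_b}$ with fresh randomness.
> 3. Run two independent copies of the base learner. At the start of $I_b$, obtain $\Theta_b$ from copy $b\bmod2$.
> 4. Play $\theta_t=y_t$, except that for each probed $b$ play $\theta[\tau_b]=\hat\rho_b\otimes\Theta_b$.
> 5. At the end of $I_{b+1}$, return $h_b(\Theta_b)$ to copy $b\bmod2$. Here $h_b=0$ if $b$ is not probed, and otherwise
> $$h_b(\theta)=\frac{\bar a_b(\tau_b)}{16\lambda\,\pi_b(\tau_b)}\,f_{\tau_b}(\hat\rho_b\otimes\theta).$$

Plateaus are disjoint, so probes never conflict. The value $h_b(\Theta_b)$ is a known multiple of the loss observed at $\tau_b$, and it is returned before $\Theta_{b+2}$ is requested. Interleaving copies is a standard treatment of delay [14], and switching at random times within blocks also appears in [11]. The reduction adds only polynomial overhead to the base learner, since $\bar a_b$, $\pi_b$ and $\nu_{b,t}$ can be computed by enumerating pairs.

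Only the probes leave $\mathcal X$. This is harmless for control, and it can also be avoided.

**Proposition 3.5.** *For fixed $\mathcal X,m,L,p$, there is a player with all actions in $\mathcal X$ whose expected regret on admissible losses is $\widetilde O(T^{(p+1)/(2p+1)})$.*

## 4 The reduction for linear control

We use the disturbance-action policies of Agarwal et al. [2]. Fix $\mathbf K_0\in\mathcal K$ and play
$$u_t=-\mathbf K_0x_t+v_t(\theta_t),\qquad v_t(\theta)=\sum_{i=1}^m\mathbf M^{[i]}w_{t-i}\quad\text{for }\theta=(\mathbf M^{[1]},\dots,\mathbf M^{[m]}).\tag{7}$$
Past disturbances are recovered from the observed states, and $w_s=0$ for $s\le0$.

The pair $(x_t,u_t)$ is affine in the past parameters, with geometrically decaying coefficients. Truncating at $m=O(\log T)$ therefore gives jointly convex losses with memory. Adding a little randomness to the feedback makes the base learner insensitive to the truncation error.

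**Theorem 4.1.** *For every $p\in[1,2]$ and $T\ge2$, there is a learner such that, for all fixed disturbances with $\|w_t\|\le1$ and all fixed $(p,L)$-smooth costs,*
$$\mathbb E\,\mathrm{Reg}_T\le C\,(d_xd_u)^{5/2}\,T^{(p+1)/(2p+1)}(\ln T)^{9/2}.$$
*The constant $C$ depends only on $\kappa$, $\gamma$ and $L$.*

Together with Theorem 2.2, this determines the minimax exponent for every $p$.

## 5 Conclusions

For smooth convex costs, bandit linear control has minimax regret $\widetilde\Theta(T^{3/5})$. Both players use randomness correlated over about $T^{1/5}$ rounds. The adversary uses a matrix mechanism to hide the best controller from every affordable stream of controls. The learner uses random ramps so that, beyond the regret of a memoryless learner, it pays only second-order costs for moving. Appendix B lists the questions left open.

## A Summary of notation

| Symbol | Meaning |
|---|---|
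| $m$, $n$, $\lambda$ | Memory length, correlation time, and $1+\ln n$ |
| $\mathbf I_T=\mathbf{WH}$ | Factorization defining the adversary's noise |
| $\Theta_b$, $a_b$, $\bar a_b$ | A knot, its random weight, and its mean weight |
| $\rho_b(t)$, $e_b(t)$ | Normalized window of $a_b$, and the decoupling error |
| $\pi_b(t)$ | Probability that the window at $t$ lies in plateau $b$ |
| $h_b$ | Convex loss given to the base learner |

## B Future work

**Lower-order factors.** Our bounds do not match in their logarithmic factors or in their dependence on the dimension.

**Strong convexity.** The quadratic costs in Theorem 2.2 are $\mu$-strongly convex with $\mu\asymp T^{-2/5}/\ln T$. Any general bound $\widetilde O(\mu^{-a}\sqrt T)$ therefore needs $a\ge1/4$. We do not know whether $a=1/4$ is attainable.

**Other models.** The upper bound uses known dynamics and an oblivious adversary. For general losses with memory it also uses joint convexity, which is automatic in control. It does not cover losses that are convex only on the diagonal.

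## C Proofs for Section 2

### C.1 Proof of Lemma 2.1

Since $\mathbf W$ has full row rank, we can write $\mathbf W=\mathbf{LQ}$, where $\mathbf L$ is invertible and lower triangular and $\mathbf Q$ has orthonormal rows. Then $Z'=\mathbf QZ$ is standard Gaussian, and $\mathbf L^{-1}=\mathbf{QH}$.

Put $y'=\mathbf L^{-1}y$. Each prefix of $y'$ determines the corresponding prefix of $y$, and conversely. Under $P_\chi$,
$$y'_t=(\mathbf L^{-1}\mu_\chi(u))_t+\sigma Z'_t.$$
The first term depends only on $u_1,\dots,u_t$, so it is a function of the seed and $y'_1,\dots,y'_{t-1}$. The variable $Z'_t$ is independent of these. The chain rule for relative entropy gives
$$\mathrm{KL}(P_+\|P_-)=\frac1{2\sigma^2}\,\mathbb E_+\big\|\mathbf{QH}\big(\mu_+(u)-\mu_-(u)\big)\big\|^2.$$
The claim follows from $\|\mathbf Q\|=1$. ∎

### C.2 Proof of Theorem 2.2

Set
$$\ell=\ln T,\quad\omega=T^{1/(2p+1)},\quad n=\lceil\omega\rceil,\quad\sigma^2=\frac1{8\ell^2},\quad\varepsilon=\frac{\omega^{-p}}{25\ell}.$$
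Let $\chi$ be a uniform sign.

**The factorization.** Partition $[1,T]$ into consecutive intervals with lengths in $[n,2n)$. Bisect each interval repeatedly, as evenly as possible, down to singletons. The resulting forest has at most $\log_2(2n)+2\le4+\frac13\log_2T\le2\ell$ levels.

Let the columns of $\mathbf W$ be the indicator vectors of the nodes. For a root $I$, let $(\mathbf Hs)_I$ be the mean of $s$ on $I$. For any other node, let it be the mean on that node minus the mean on its parent. Summing along a path from root to leaf shows that $\mathbf{WH}=\mathbf I_T$.

Each $\xi_t$ has variance at most $2\ell\sigma^2=1/(4\ell)$. Hence
$$\Pr(\|\xi\|_\infty>1)\le2Te^{-2\ell}\le1/8.\tag{8}$$

**The costs.** Suppose $\|\xi\|_\infty\le1$. Then $|c_t(0)|\le3$ and $\|\nabla c_t(0)\|\le2\sqrt2+3$.

The derivative of $|y|^p$ is $(p-1)$-Hölder with constant $p2^{2-p}$. So the remainder in (1) for the first term of (2) is at most $4\|z'-z\|^p$.

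For $\psi(y)=\sqrt{1+y^2}-1$, changing $u$ by $k$ gives the second term a remainder of at most $\min\{4.5k^2,6|k|\}\le6|k|^p$. For $\psi(y)=y^2/2$, the remainder is at most $4.5k^2$. Thus the costs are $(p,10)$-smooth.

**The comparator.** Use the controller $u=kx$, with $k=1/4$ if $\chi=1$ and $k=-1/2$ if $\chi=-1$. It belongs to $\mathcal K$ and plays $u_t=(\chi/3)(1-k^{t-1})$.

Its movement cost is at most $1+\sum_{t\ge1}|k|^t\le2$. Since $\psi(y)\le y^2/2$, its $\psi$ terms sum to at most $1$. Therefore the learner's controls satisfy $\mathrm{Reg}_T\ge\Phi-3$, where
$$\Phi=V(u)+\varepsilon\sum_t\psi(3u_t-\chi)\ge0,\qquad V(u)=\sum_t|u_t-u_{t-1}|^p.$$

**Sensitivity.** Put $s_t=\psi(3u_t+1)-\psi(3u_t-1)$, and define
$$\mathcal U=\{u\in\mathbb R^T:\ V(u)\le\varepsilon T,\ \ \|s\|^2\le36T\}.$$
This set is compact and contains the constant sequence $-1$.

For either choice of $\psi$, the value $s_t$ is a $6$-Lipschitz function of $u_t$. For the first choice $|s_t|\le2$, and for the second $p=2$. Write $\operatorname{osc}_I$ for the maximum minus the minimum over a node $I$. In both cases, Hölder's inequality gives
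$$\operatorname{osc}_I(s)^2\le36\operatorname{osc}_I(u)^p\le72\,n^{p-1}\sum_{t\in I}|u_t-u_{t-1}|^p.$$

The roots contribute at most $\|s\|^2/n$ to $\|\mathbf Hs\|^2$. The two children of a node $I$ contribute at most $2\operatorname{osc}_I(s)^2$. Nodes on the same level are disjoint. So for $u\in\mathcal U$,
$$\|\mathbf Hs\|^2\le36T/n+288\,\ell\,n^{p-1}\varepsilon T.$$
Using $\omega\le n\le2\omega$ and $T=\omega^{2p+1}$, we obtain
$$\frac{\varepsilon^2\|\mathbf Hs\|^2}{2\sigma^2}\le\frac{144}{25^2}+\frac{2304}{25^3}<\frac12.\tag{9}$$

**Testing the sign.** The learner can compute the state and the movement cost from its own controls. Its observations are therefore equivalent to those of Lemma 2.1, with $\mu_\chi(u)=\varepsilon\psi(3u-\chi)$.

Define a modified learner that follows the original one as long as the resulting prefix has a completion in $\mathcal U$. At the first step where this would fail, it instead follows the lexicographically smallest completion of the previous prefix. Its controls always lie in $\mathcal U$. They equal the original controls whenever those lie in $\mathcal U$.

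Let $\hat\chi=1$ if at least half of the modified controls are nonnegative, and let $\hat\chi=-1$ otherwise. By Lemma 2.1, (9) and Pinsker's inequality, the two laws of the modified interaction are within total variation distance $1/2$. Hence $\Pr(\hat\chi=\chi)\le3/4$.

Suppose $\Phi<\varepsilon T/5$. Then $u\in\mathcal U$. This is immediate for the first choice of $\psi$, and for the second it follows from $s_t^2\le16\psi(3u_t-\chi)+8$. Also, every round with $\chi u_t\le0$ has $\psi(3u_t-\chi)\ge\sqrt2-1>2/5$. There are thus fewer than $T/2$ such rounds, so $\hat\chi=\chi$.

It follows that $\Pr(\Phi\ge\varepsilon T/5)\ge1/4$. By (8), with probability at least $1/8$ we have both $\Phi\ge\varepsilon T/5$ and $\|\xi\|_\infty\le1$. Since $\Phi\ge0$, some fixed $(\chi,\xi)$ with $\|\xi\|_\infty\le1$ satisfies $\mathbb E[\Phi\mid\chi,\xi]\ge\varepsilon T/40$. Substituting the value of $\varepsilon$ proves the theorem. ∎

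## D Proofs for Section 3

### D.1 Proof of Lemma 3.2

By definition,
$$y[t]=\sum_ba_b(t)\,\rho_b(t)\otimes\Theta_b+\sum_br_b(t)\otimes\Theta_b.$$
The first sum is a convex combination of points of $(2\mathcal X)^m$. The second has norm at most $\sum_b\|r_b(t)\|_\infty$. Lipschitz continuity and Jensen's inequality give (4).

For (5), the window lies in $[1,T]$, so $\sum_ba_b[t]=\mathbf1$. Therefore
$$\sum_ba_b(t)(\rho_b(t)-\mathbf1)=-\sum_br_b(t).$$
Expand each $f_t(\rho_b(t)\otimes\theta)$ around $\mathbf1\otimes\theta$ using (1), and average with weights $a_b(t)$. By the last identity, the linear terms sum to at most $L\sum_b\|r_b(t)\|_\infty$. The remainders sum to at most $L\sum_ba_b(t)\|\rho_b(t)-\mathbf1\|_\infty^p$. ∎

### D.2 Proof of Lemma 3.3

We drop the index $b$ from $a,\delta,e$. The function $a$ has total variation $2$, and each increment lies in fewer than $m$ windows. Hence $\sum_t\delta(t)\le2m$.

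Set $q(t)=0$ if $\delta(t)=0$. Otherwise set $q(t)=\min\{1,\delta(t)/a(t)\}$, read as $1$ when $a(t)=0$. Checking the two cases in the definition of $\rho$ gives $e(t)=\delta(t)q(t)^{p-1}$, with both sides zero when $\delta(t)=0$.

At most $4m$ windows contain one of the four breakpoints of $a$. Every other window lies in a flat piece, where $q=0$, or strictly inside a ramp. Inside a ramp of length $k$, we have $\delta(t)\le m/k$ and $a(t)=i/k$, where each $i\in\{1,\dots,k-1\}$ occurs at most once. So $q(t)\le m/i$ there, and
$$\sum_tq(t)\le4m+2m\lambda\le6m\lambda.$$

Let $k,k'$ be the two ramp lengths. Then $\delta(t)\le m(1/k+1/k')$ for all $t$. Also,
$$\mathbb E\frac1k=\mathbb E\frac1{k'}=\binom n2^{-1}\sum_{j=1}^{n-1}\frac{n-j}j\le\frac{2\lambda}n.$$
Hence $\mathbb E\sum_t\delta(t)q(t)\le24m^2\lambda^2/n$. Hölder's inequality now gives
$$\mathbb E\sum_t\delta(t)q(t)^{p-1}\le(2m)^{2-p}\Big(\frac{24m^2\lambda^2}n\Big)^{p-1}\le24m^2\lambda^2n^{1-p}.\qquad∎$$

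### D.3 Proof of Lemma 3.4

Clearly $\pi_b\le\bar a_b$. Let $Q=\binom n2\ge n^2/4$. Suppose $t$ is the $s$-th round from the nearer end of $I_b\cup I_{b+1}$, so that $1\le s\le n$.

If $t\in I_b$, then $a_b(t)$ vanishes unless $\alpha_b<t$, which leaves fewer than $s$ choices of $\alpha_b$. For each of them, $a_b(t)\le s/(\beta_b-\alpha_b)$. Summing over $\beta_b$ gives
$$\bar a_b(t)\le s^2\lambda/Q.\tag{10}$$
By reflection, (10) also holds on $I_{b+1}$.

Now let $s\ge2m$. For $t\in I_b$,
$$\pi_b(t)=\binom{s-m+1}2\Big/Q\ge\frac{s^2}{8Q}.$$
For $t\in I_{b+1}$, independence of the two ramps and $n\ge2m$ give
$$\pi_b(t)\ge\frac{\binom s2}Q\cdot\frac{\binom{n-m+1}2}Q\ge\frac{s^2}{4Q}\cdot\frac14.$$
With (10), these prove the first claim. For the second,
$$\sum_{t\notin J_b}\bar a_b(t)\le\frac{2\lambda}Q\sum_{s<2m}s^2\le\frac{64m^3\lambda}{3n^2}\le\frac{11m^2\lambda}n.\qquad∎$$

### D.4 Proof of Theorem 3.1

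Fix $\theta\in\mathcal X$. Define the deterministic convex function
$$F_b(\theta)=\sum_{t\in J_b}\mathbb E\big[a_b(t)f_t(\rho_b(t)\otimes\theta)\big].$$

**The base learners.** For $t\in J_b$, the event that $b$ is probed with $\tau_b=t$ has probability $\pi_b(t)/(2n)$. By (6),
$$\mathbb E\,h_b(\theta)=F_b(\theta)/(32n\lambda).$$

The functions $a_b$ and $h_b$ depend only on the ramps in $I_b$ and $I_{b+1}$ and on the probe randomness of knot $b$. The knot $\Theta_b$ depends only on $h_{b-2},h_{b-4},\dots$ and the seed of its copy. Those functions involve only ramps in intervals up to $I_{b-1}$. Thus $\Theta_b$ is independent of $(a_b,h_b)$, and
$$\mathbb E\,h_b(\Theta_b)=\mathbb E\,F_b(\Theta_b)/(32n\lambda).$$

Now condition on all ramps and probes. By Lemma 3.4, each copy faces a fixed sequence of at most $N$ convex functions with values in $[0,1]$. We pad the sequence with zeros to length $N$. The guarantee of the base learner then gives
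$$\mathbb E\sum_b\big(F_b(\Theta_b)-F_b(\theta)\big)\le64\,n\lambda\,R(N).\tag{11}$$

**The nominal trajectory.** Put $E=24Lm^2\lambda^2n^{1-p}$. Sum (4) over $t$ and take expectations. Using the independence of $\Theta_b$ and $a_b$, the bound $f_t\le1$, and Lemmas 3.3 and 3.4,
$$\mathbb E\sum_tf_t(y[t])\le\mathbb E\sum_bF_b(\Theta_b)+(N+1)\big(E+11m^2\lambda/n\big).\tag{12}$$
Similarly, (5) and $f_t\ge0$ give
$$\sum_bF_b(\theta)\le\sum_tf_t(\mathbf1\otimes\theta)+(N+1)E.\tag{13}$$

**The probes.** A probe changes $m$ consecutive actions, each by at most $\|\hat\rho_b-\mathbf1\|_\infty$. It affects fewer than $2m$ losses. Since $\pi_b\le\bar a_b$ and $a_b(t)\|\rho_b(t)-\mathbf1\|_\infty\le\delta_b(t)$, the expected extra loss due to knot $b$ is at most
$$2mL\sum_{t\in J_b}\frac{\pi_b(t)}{2n}\,\mathbb E_{\rho\sim\nu_{b,t}}\|\rho-\mathbf1\|_\infty\le\frac{mL}n\,\mathbb E\sum_t\delta_b(t)\le\frac{2Lm^2}n.\tag{14}$$

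Combine (11)–(14). Since $L\ge1$ and $p\le2$, the error per knot is at most $61Lm^2\lambda^2n^{1-p}$. There are $N+1\le3T/n$ knots. Restoring the first $m-1$ losses adds at most $m$. ∎

### D.5 Proof of Proposition 3.5

We use the following result of Fokkema et al. [13]. Consider any fixed sequence of $N$ convex losses $\mathcal X\to[0,1]$, observed with noise $\zeta$ that conditionally satisfies $\mathbb E\zeta=0$ and $\mathbb Ee^{\zeta^2}\le2$. Their algorithm has regret at most $d^{7/2}\sqrt N\operatorname{polylog}(N,d,1/\delta)$ with probability at least $1-\delta$. We take $\delta=N^{-2}$.

**Modified probes.** At a probe, write $\hat\rho_b=\mathbf1+\rho^+-\rho^-$, where $\rho^\pm\in[0,1]^m$ are the positive and negative parts of $\hat\rho_b-\mathbf1$. Expanding around $\mathbf1\otimes\theta$ with (1) shows that
$$f_t(\mathbf1\otimes\theta)+f_t((\mathbf1-\rho^-)\otimes\theta)-f_t((\mathbf1-\rho^+)\otimes\theta)$$
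is within $2L\|\hat\rho_b-\mathbf1\|_\infty^p$ of $f_t(\hat\rho_b\otimes\theta)$.

Play one of these three windows, chosen uniformly, with $\theta=\Theta_b$. All three lie in $\mathcal X^m$, and (14) still holds. Let $Y_b$ be the observed loss, multiplied by its sign in the display and by $3\bar a_b(\tau_b)/(16\lambda\pi_b(\tau_b))$. Set $Y_b=0$ if $b$ is not probed.

Then $|Y_b|\le3$. Put $\bar h_b=F_b/(32n\lambda)$, which takes values in $[0,1]$. Condition on $\Theta_b$ and the past of its copy. By Lemma 3.3, the mean of $Y_b$ is within $\eta=\frac32Lm^2\lambda n^{-p}$ of $\bar h_b(\Theta_b)$. Give the copy a random bit with mean $\frac12+Y_b/12$.

**Removing the bias.** Compare this with an ideal run in which the bit has conditional mean exactly $\frac12+\bar h_b(\Theta_b)/12$. The result of [13] applies to the ideal run. The $\chi^2$-divergence of the actual bit from the ideal bit is at most $\eta^2$ at each step. So the likelihood ratio of the two runs has second moment at most $(1+\eta^2)^N$ under the ideal law.

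Choose
$$n=\Big\lceil\big(5L^2m^4T(1+\ln T)^2\big)^{1/(2p+1)}\Big\rceil,$$
which lies in $[2m,T]$ for large $T$. Then $N\eta^2\le1$. By Cauchy–Schwarz, the regret guarantee fails in the actual run with probability at most $\sqrt e/N$.

Hence $\mathbb E\sum_b(\bar h_b(\Theta_b)-\bar h_b(\theta))=\widetilde O(\sqrt N)$. This bounds the left side of (11) by $\widetilde O(n\sqrt N)$. The rest of Appendix D.4 is unchanged. ∎

## E Proof of Theorem 4.1

Constants in this section depend only on $\kappa,\gamma,L$. Set $m=1+\lceil2\gamma^{-1}\ln T\rceil$ and $D=2\kappa^2/\gamma$. Let $\mathcal X$ be the unit ball of the norm $\|\theta\|=D^{-1}\sum_i\|\mathbf M^{[i]}\|$. Its dimension is $d=md_xd_u$, and $\|v_t(\theta)\|\le D\|\theta\|$.

**Truncation.** Put $\mathbf A_0=\mathbf A-\mathbf{BK}_0$. For any inputs $u_t=-\mathbf K_0x_t+v_t$, with $v_s=0$ for $s\le0$, the pair $z_t=(x_t,u_t)$ equals
$$z_t=z_t^0+\sum_{j\ge0}\mathbf G_jv_{t-j},$$
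where
$$\mathbf G_0=\begin{pmatrix}0\\ \mathbf I\end{pmatrix},\qquad\mathbf G_j=\begin{pmatrix}\mathbf I\\-\mathbf K_0\end{pmatrix}\mathbf A_0^{j-1}\mathbf B\quad(j\ge1).$$
Here $z_t^0$ is the trajectory of $\mathbf K_0$. We have $\|z_t^0\|\le D$, and $\|\mathbf G_j\|\le2\kappa^3(1-\gamma)^{j-1}$ for $j\ge1$. Define
$$g_t(\theta^{0},\dots,\theta^{m-1})=c_t\Big(z_t^0+\sum_{j<m}\mathbf G_jv_{t-j}(\theta^{j})\Big).$$
These functions are fixed before play begins.

The argument of $c_t$ is an affine map with Lipschitz constant $O(1)$. For parameters in $2\mathcal X$, both this argument and the true $z_t$ lie in a ball of radius $O(1)$. Definition 1.1 bounds $c_t$ on every ball. Convexity on a slightly larger ball then bounds its subgradients.

Hence, for some constant $C_1$, we have $|g_t|\le C_1$ on $(2\mathcal X)^m$. Moreover, $g_t$ has subgradients of dual norm at most $C_1$, and it satisfies (1) with constant $C_1$. Since $(1-\gamma)^{m-1}\le T^{-2}$, the policy (7) satisfies
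$$|c_t(z_t)-g_t(\theta[t])|=O(T^{-2}).\tag{15}$$

**The comparator.** A controller $\mathbf K\in\mathcal K$ corresponds to the inputs
$$v_t=(\mathbf K_0-\mathbf K)x_t^{\mathbf K}=\sum_{i\ge1}(\mathbf K_0-\mathbf K)(\mathbf A-\mathbf{BK})^{i-1}w_{t-i}.$$
The $i$-th coefficient has norm at most $2\kappa^2(1-\gamma)^{i-1}$. So the first $m$ coefficients form a point $\theta^{\mathbf K}\in\mathcal X$, and
$$|c_t(x_t^{\mathbf K},u_t^{\mathbf K})-g_t(\mathbf1\otimes\theta^{\mathbf K})|=O(T^{-2}).\tag{16}$$

**The feedback.** Draw independent variables $U_t$, uniform on $[0,1/2]$. Run Algorithm 1, and in round $t$ give it the value
$$\frac{c_t(z_t)+C_1}{4C_1}+U_t,$$
clipped to $[0,1]$. Compare this with an ideal run in which $c_t(z_t)$ is replaced by $g_t(\theta[t])$.

Conditioned on $U$, the ideal run faces the fixed losses $f_t=(g_t+C_1)/(4C_1)+U_t$, which are admissible with constant $1$. The $U_t$ cancel in the regret. So Theorem 3.1 bounds the ideal regret with respect to the $g_t$, up to the factor $4C_1$.

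Now fix the algorithm's seed and its past feedback. Before clipping, the next feedback in each run is uniform on an interval of length $1/2$. By (15), the two intervals differ by a shift of $O(T^{-2})$. Coupling the runs step by step shows that their action sequences are within total variation distance $O(1/T)$.

The sum $\sum_tg_t(\theta[t])$ is a function of the actions and is bounded by $C_1T$ in absolute value. Its expectations in the two runs therefore differ by $O(1)$. Together with (15) and (16), this gives
$$\mathbb E\,\mathrm{Reg}_T=O\big(n\lambda\,R(\lceil T/n\rceil)+m^2\lambda^2Tn^{-p}+m\big).$$

Take $n=\lceil T^{1/(2p+1)}\rceil$, which lies in $[2m,T]$ once $T$ exceeds a constant. By (3), the first term is $O\big((d_xd_u)^{5/2}\,T^{(p+1)/(2p+1)}(\ln T)^{9/2}\big)$. The other terms are $O\big(T^{(p+1)/(2p+1)}(\ln T)^4\big)$. For the remaining bounded values of $T$, playing $\mathbf K_0$ has regret $O(1)$. ∎
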